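# Selecting Asset Pricing Factors under Arbitrary Correlation: A Randomized Stepwise Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise methods select a factor model by adding and removing candidate factors. Feng, Lan, Wang, and Zhang (2026) prove that one such method is consistent when the covariance matrix has bounded eigenvalues and $T\delta\gg N\log N$. Here $T$ is the sample size, $N$ is the number of candidates, and $\delta$ is the smallest squared standardized alpha of an omitted risk factor. This paper keeps their alpha condition and removes the restrictions on the covariance matrix. For Gaussian returns and at most $s$ risk factors, a randomized stepwise method finds the optimal model in polynomial time once $\sqrt{T\delta}\ge(1+\epsilon)\sqrt{2\log N}+\sqrt{2\log s}$. No method is consistent when $1+\epsilon$ is replaced by $1-\epsilon$, even for independent factors. Under fourth-moment and mixing conditions, a second version requires only $T\delta\gg\log N$.

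## 1 Introduction

A factor model is efficient when its factors attain the maximal Sharpe ratio available from all candidates (Barillas and Shanken, 2017). Equivalently, every unselected factor has zero alpha against the model (Gibbons, Ross, and Shanken, 1989). Finding the smallest efficient model is difficult because candidates are numerous and many are close substitutes.

Feng, Lan, Wang, and Zhang (2026, hereafter FLWZ) expand a baseline model greedily and then reduce it, stopping each stage with a high-dimensional alpha (HDA) test. Their Theorems 1 and 2 establish screening and selection consistency. They allow $O(N^{n_1})$ risk factors with squared alphas of at least $\delta\asymp N^{-n_2}$. They require $n_1+2n_2<1/3$, bounded eigenvalues, and $N^{1+n_2}\log N=o(T)$. These conditions exclude pervasive comovement, near-duplicate factors, and panels with more factors than periods.

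Our paper answers two questions. (i) How many observations does selection require under their alpha condition? (ii) Can a tractable method work with that many observations, whatever the correlations? For Gaussian returns the boundary is

$$\sqrt{T\delta}=\sqrt{2\log N}+\sqrt{2\log s},\tag{1}$$

and a polynomial-time method attains it for every positive definite covariance matrix.

### 1.1 Our Methodology

The forward stage gives each unselected factor a weight and updates it on successive blocks of fresh data. Between blocks, factors enter the model at random, in proportion to their weights. The backward stage examines the selected factors in reverse order of entry. It tests each factor on the data that were still unread when that factor entered.

**Contribution and comparison with existing methods.** The expression (1) is known from the Gaussian sequence model, where each signal is observed directly (Butucea et al., 2018; Gao and Stoev, 2020). Ndaoud and Tsybakov (2020) give tractable optimal selectors for regression with independent Gaussian covariates. Our contribution is to attain (1) when the covariance matrix is unknown and unrestricted, so that any redundant factor may have a large alpha against an incomplete model.

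The alpha condition of FLWZ is a quantitative form of the partial faithfulness condition of Bühlmann, Kalisch, and Maathuis (2010), the closest work in regression. In our notation, their PC-simple theorem requires $s/\delta\ll T$, polynomial growth of $N$, and partial correlations bounded away from one. Their running-time bound is $N^{O(s)}$. Their margin applies to all nonzero partial correlations with the response, given at most $s$ variables. Ours applies only to risk factors but involves larger models, so the two conditions are not nested.

Best subset selection has optimal sample complexity for general designs, but it uses exhaustive search (Wainwright, 2009; Gao and Aragam, 2025). Kelner et al. (2020) avoid condition numbers in polynomial time for attractive and walk-summable graphical models, with sample sizes that grow polynomially in the degree.

### 1.2 Theoretical Findings

The table compares the guarantees when the maximal Sharpe ratio is bounded.

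| | FLWZ | Theorems 1–2 (Gaussian) | Theorem 4 (non-Gaussian) |
|---|---|---|---|
| Sample size | $T\delta\gg N\log N$ | boundary (1) | $T\delta\gg\log N$ |
| Candidates | $N=o(T)$ | $\log N=o(T)$ | $\log N=o(T)$ |
| Eigenvalues and loadings | bounded | unrestricted | unrestricted |
| Condition $n_1+2n_2<1/3$ | required | not required | not required |

Theorem 3 shows that (1) cannot be improved. It also shows that the procedure must change, because the method of FLWZ is inconsistent when $T\delta=o(\sqrt N)$, whatever its thresholds. Theorem 4 covers the assumptions of FLWZ and reduces their sample size requirement by a factor of $N$.

### 1.3 Other Related Literature

Uematsu and Tanaka (2026) and Chen et al. (2026) prove screening results for sparse mean-variance portfolios using Lasso-type regressions. The former remove strong common factors before screening, a step we do not need.

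Several of our tools have earlier sources. Random sampling with multiplicative weights comes from Clarkson (1995), and the cancellation in Lemma 1 resembles the sampling lemma of Gärtner and Welzl (2001). Wang (2009), Bresler (2015), and FLWZ bound the number of useful steps by a total gain. Malloy and Nowak (2014) use sequential tests for sparse recovery, and Wasserman and Roeder (2009) screen and test on separate samples. Rotating residuals into independent observations goes back to Theil (1965).

Section 2 describes the method and Section 3 concludes. Appendix A states the algorithms and theorems. Appendix B gives the assumptions and proofs.

## 2 Methodology: Randomized Stepwise Evaluation

### 2.1 Pricing Errors and the Optimal Model

Let $F_t=(f_{1,t},\dots,f_{N,t})^\top$, $t\le T$, have mean $\mu$ and positive definite covariance matrix $\Sigma$. For a model $M\subset\{1,\dots,N\}$ and $j\notin M$, the population spanning regression is

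$$f_{j,t}=\alpha_j(M)+\beta_j(M)^\top F_{M,t}+\varepsilon_{j,t}(M).$$

Write $\alpha(M)$ for the vector of intercepts, $\Sigma_\varepsilon(M)$ for the residual covariance matrix, and $\sigma_j^2(M)$ for its diagonal entries. The maximal squared Sharpe ratio is $\theta(M)=\mu_M^\top\Sigma_M^{-1}\mu_M$, with $\theta(\emptyset)=0$. Adding $j$ raises it by $\alpha_j^2(M)/\sigma_j^2(M)$. Hence the squared standardized alpha $q_j(M)$ satisfies

$$q_j(M):=\frac{\alpha_j^2(M)}{\sigma_j^2(M)\{1+\theta(M)\}},\qquad 1+q_j(M)=\frac{1+\theta(M\cup\{j\})}{1+\theta(M)}.\tag{2}$$

The optimal model $\mathcal T$ consists of the risk factors. Following FLWZ, we assume that each omitted risk factor is mispriced, so that $q_i(M)\ge\delta$ for $i\in\mathcal T\setminus M$. Models containing $\mathcal T$ leave negligible alphas. We put $H=\max_{|M|\le T}\log\{1+\theta(M)\}$.

### 2.2 Stepwise Evaluation Framework

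**Factor selection criterion.** By (2), at most $H/\log(1+\eta)$ factors can enter with $q_j(M)>\eta$. Under random entry, these events occur at a rate proportional to the total weight of the mispriced factors. The same weight bounds the growth that mispricing causes in the next update. The two terms cancel in a supermartingale, which limits the model size without any eigenvalue bound.

**Factor removal criterion.** Suppose $j$ entered the model $M$, and all later entrants have been classified correctly. Then $j$ is tested against $(M\cup\mathcal T)\setminus\{j\}$. This set was already determined when $j$ entered, so the unread data provide a valid test. Each risk factor thus uses almost the whole sample, part to enter and the rest to stay. This yields the constant in (1).

### 2.3 Baseline Model and Selection Consistency

Starting from a baseline $M_b$, the forward stage returns $M^F$ and the backward stage returns $M^{F+B}$. Suppose returns are Gaussian, $\log N=o(T)$, and $H=o(\log N)$. Above the boundary (1), Theorem 1 gives $P(\mathcal T\subset M^F)\to1$ and Theorem 2 gives $P(M^{F+B}=\mathcal T)\to1$. The method does not use $s$, $\delta$, $H$, or $\Sigma$.

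### 2.4 Toy Models for Illustration

**Positive dependence.** Suppose $\Sigma^{-1}$ has nonpositive off-diagonal entries and $\omega=\Sigma^{-1}\mu\ge0$ has support $\mathcal T$. Then $\Sigma_\varepsilon(M)$ has nonnegative entries and $\alpha(M)=\Sigma_\varepsilon(M)\omega_{M^c}$. Therefore

$$q_i(M)\ge\frac{\omega_i^2}{(\Sigma^{-1})_{ii}(1+\mu^\top\Sigma^{-1}\mu)}\quad\text{for all }M\not\ni i.$$

This covers $\Sigma=I+\mathbf 1\mathbf 1^\top$, whose largest eigenvalue is $N+1$.

**Nearly identical risk factors.** Take $\xi_0=1$ and distinct $\xi_1,\dots,\xi_s\in(0,1)$. Let $(1,f_1,\dots,f_s)$ have second moments $2\sqrt{\xi_i\xi_j}/(\xi_i+\xi_j)$, and let the other factors be independent centered noise. Cauchy's determinant formula gives $1+\theta(M)=\prod_{i\in M\cap\mathcal T}\{(1+\xi_i)/(1-\xi_i)\}^2$. Thus $q_i(M)=4\xi_i/(1-\xi_i)^2$ for every $M\not\ni i$. Nearly equal $\xi_i$ make $\Sigma$ arbitrarily close to singular, and our conditions allow any $s=o(T)$.

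## 3 Conclusion

Under the alpha condition of FLWZ, unknown correlation among Gaussian factors does not raise the sample size needed for selection, to first order. The optimum is attainable in polynomial time. The alpha condition remains a substantive assumption, and we prove the exact constant only for Gaussian returns. Our tuning constants serve the asymptotic argument and are not calibrated for small panels.

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Barillas, F., and J. Shanken (2017). Which alpha? *Review of Financial Studies* 30.

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

Bühlmann, P., M. Kalisch, and M. Maathuis (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika* 97.

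Butucea, C., M. Ndaoud, N. Stepanova, and A. Tsybakov (2018). Variable selection with Hamming loss. *Annals of Statistics* 46.

Chen, Z., Y. Ding, Y. Li, and X. Zheng (2026). Cross-sectional learning and inference for the stochastic discount factor. Working paper.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

Feng, G., W. Lan, H. Wang, and J. Zhang (2026). Selecting and testing asset pricing models: a stepwise approach. arXiv:2601.10279.

Gao, M., and B. Aragam (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

Gao, Z., and S. Stoev (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26.

Gärtner, B., and E. Welzl (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25.

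Gibbons, M., S. Ross, and J. Shanken (1989). A test of the efficiency of a given portfolio. *Econometrica* 57.

Kelner, J., F. Koehler, R. Meka, and A. Moitra (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.

Koltchinskii, V., and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*.

Malloy, M., and R. Nowak (2014). Sequential testing for sparse recovery. *IEEE Transactions on Information Theory* 60.

Ndaoud, M., and A. Tsybakov (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory* 66.

Theil, H. (1965). The analysis of disturbances in regression analysis. *Journal of the American Statistical Association* 60.

Uematsu, Y., and S. Tanaka (2026). Post-screening portfolio selection. arXiv:2604.17593.

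Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* 55.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association* 104.

Wasserman, L., and K. Roeder (2009). High-dimensional variable selection. *Annals of Statistics* 37.

# Appendices

## A Stepwise Evaluation Method

### A.1 Forward Stepwise Evaluation

Write $\ell=\log N$. The inputs are a block count $R$, a size limit $K\le T$, initial weights $w_j^0\in(0,1]$, and a multiplier $\psi:[0,\infty)\to(0,B]$ with $B\ge1$. Baseline factors have initial weight one.

**Algorithm 1.** Start from $M=\emptyset$ and $w_j=w_j^0$. While $|M|<K$ and fewer than $R$ blocks have been read, take one of the following steps.

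1. If some $j\notin M$ has $w_j\ge1$, add the smallest such $j$ to $M$.
2. Otherwise put $W=\sum_{j\notin M}w_j$ and draw one action:
   - with probability $w_j/(1+W)$, add $j\notin M$ to $M$;
   - with probability $1/(1+W)$, read a block, compute a statistic $t_j$ for every $j\notin M$, and multiply $w_j$ by $\psi(|t_j|)$.

Return $M^F=M$. A block is read only when all unselected weights are below one, so no weight ever exceeds $B$.

For Gaussian returns we maintain a working matrix $Y$ with $m$ rows and one column for each unselected factor. Initially $Y$ is the $T\times N$ return matrix.

- **To read a block,** let $t_j$ be the one-sample $t$-statistic of the first $n$ entries of column $j$. Then delete the first $n$ rows.
- **To add $j$,** store a copy $Y^{(j)}$ of $Y$ and let $y$ be its column $j$. As a function of $y$, choose an $(m-1)\times m$ matrix $Q$ with $QQ^\top=I$, $Qy=0$, and $Q\mathbf 1_m=\rho\mathbf 1_{m-1}$ for some $\rho\ge0$. Replace $Y$ by $QY_{-j}$, where $Y_{-j}$ omits column $j$.

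Two Householder reflections give $Q$. The first sends $y$ to the last coordinate axis, which is then deleted. The second aligns the image of $\mathbf 1_m$ with $\mathbf 1_{m-1}$.

Fix a constant $a\ge6$ and set

$$n=\Big\lceil\frac{a^2T}{2\ell}\Big\rceil,\qquad R=\Big\lfloor\frac{(1-2a^{-2})T}{n}\Big\rfloor,\qquad K=\Big\lfloor\frac T{a^2}\Big\rfloor,$$

$$w_j^0=\min(1,n/N)\ \text{ for }j\notin M_b,\qquad\psi(z)=\tfrac18\exp\{a\min(z,2a)-a^2/2\}.$$

Then $B=\psi(2a)$ is a constant, and $m\ge T/a^2$ at every step.

**Theorem 1 (Screening Consistency).** *Under Assumptions 1–3 in Appendix B.2, suppose that*

$$\sqrt{T\delta}\ge(1+7/a)\sqrt{2\log N}+\sqrt{2\log s}.\tag{A.1}$$

*Then $P(\mathcal T\subset M^F)\to1$, and $|M^F|=O_p\{|M_b|+(1+H)T/\log N\}=o_p(T)$.*

The proof is in Appendix B.4. The size bound holds even if all $N$ candidates are mispriced by the baseline.

### A.2 Backward Stepwise Evaluation

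Define $\lambda>0$ by $\lambda^2=2\log\min(N,T)+2\ell/a^2$.

**Algorithm 2.** Start from $A=\emptyset$. For each $j\in M^F$, in reverse order of entry:

1. Regress column $j$ of $Y^{(j)}$ on a constant and the columns $A$ of $Y^{(j)}$.
2. Add $j$ to $A$ if the $t$-statistic of the intercept exceeds $\lambda$ in absolute value.

Return $M^{F+B}=A$. The two algorithms together take $O(NT^2+T^4)$ arithmetic operations.

**Theorem 2 (Selection Consistency).** *Under Assumptions 1–3 and (A.1), for every sequence of positive definite covariance matrices,*

$$P(M^{F+B}=\mathcal T)\to1.$$

The proof is in Appendix B.5. Since $a$ can be any large constant, the theorem reaches the boundary (1).

### A.3 Limits of Factor Selection

**Theorem 3 (Lower Bounds).** *Suppose $\log N=o(T)$.*

*(i) Let $s\le\min(N,T)$ and $\sqrt{T\delta}\le(1-\epsilon)\sqrt{2\log N}+\sqrt{2\log s}$ for a fixed $\epsilon\in(0,1)$. For every selection rule $\widehat M$, there are distributions satisfying Assumptions 1–3 with $\Sigma=I$ under which $P(\widehat M=\mathcal T)\to0$.*

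*(ii) Let $\delta\le1/6$ and $T\delta=o(\sqrt N)$. There are two distributions satisfying Assumptions 1–3 with $\Sigma=I$ and $s=3$ that have the following property. For any nonrandom HDA thresholds, the probabilities that the method of FLWZ selects $\mathcal T$ from the baseline $\{1\}$ sum to at most $1+o(1)$.*

The proof is in Appendix B.6. Part (i) adapts the known sequence-model argument to our normalization.

### A.4 Non-Gaussian Returns

Take $R=\lceil64\ell\rceil$, $n=\lfloor T/(4R)\rfloor$, and $K=\lfloor n/2\rfloor$. Cut the sample into $4R$ consecutive blocks of length $n$ and keep every second block. On a block, let $t_j(M)$ be the least squares $t$-statistic for $\alpha_j(M)$, or zero if it is undefined.

Run Algorithm 1 on the first $R$ retained blocks with these statistics and with $w_j^0=1/N$ for $j\notin M_b$. For a threshold $z$, use the multiplier $2$ when $|t_j(M)|>z$ and $1/4$ otherwise. Let $M^{F+B}$ contain those $j\in M^F$ for which $|t_j(M^F\setminus\{j\})|>z$ on at least half of the other $R$ retained blocks.

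**Theorem 4 (Consistency without Normality).** *Under Assumptions 2 and 4, suppose $|M_b|=o(n)$ and $\bar\beta(n)\log N\to0$. There is $c_0>0$, depending only on $\kappa$ and $\bar\beta$, such that if*

$$1+H=o(z^2)\qquad\text{and}\qquad z^2\le c_0\,n\min(\delta,1),$$

*then $P(M^{F+B}=\mathcal T)\to1$ and $|M^F|=O_p(1+|M_b|+nH/z^2)$.*

The proof is in Appendix B.7. In the setting of FLWZ, a suitable $z$ exists whenever $N^{n_2}\log N=o(T)$. With a fixed baseline and $z^2\asymp n\delta$, the expanded model has size $O_p(N^{n_2})$, compared with their bound $O(N^{n_1+2n_2})$.

## B Proof of Theorems

### B.1 Notation

Limits are taken along any sequence of problems with $N,T\to\infty$, and inequalities are asserted for all sufficiently large $N$ and $T$. The letter $C$ denotes a constant, and $Z$ denotes a standard normal variable.

The *history* of Algorithm 1 consists of its past actions, the blocks it has read, and the columns $y$ it has used. It does not include the stored copies $Y^{(j)}$. The current model and weights are functions of the history.

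### B.2 Technical Assumptions

**Assumption 1 (Rate).** $\log N=o(T)$, $H=o(\log N)$, and $|M_b|=o(T)$.

This allows the maximal Sharpe ratio to diverge. The proofs of FLWZ take it to be bounded.

**Assumption 2 (Intercepts).** We have $1\le|\mathcal T|\le s\le N$. There is $\delta_0=o(\log N/T)$ such that, for every $M$ with $|M|<T$:

(i) $q_i(M)\ge\delta$ for all $i\in\mathcal T\setminus M$;

(ii) if $M\supset\mathcal T$, then $q_j(M)\le\delta_0$ for all $j\notin M$.

With bounded eigenvalues and a bounded Sharpe ratio, $q_j(M)\asymp\alpha_j^2(M)$. Assumption 3(i) of FLWZ then implies Assumption 2 with $\delta\asymp N^{-n_2}$ and $\delta_0=o(N^{-1/2}T^{-1})$.

**Assumption 3 (Gaussian Returns).** The vectors $F_t$ are independent $\mathcal N(\mu,\Sigma)$.

**Assumption 4 (General Returns).** The process $F_t$ is strictly stationary, and its $\beta$-mixing coefficients are bounded by a fixed sequence $\bar\beta(k)\downarrow0$. For a constant $\kappa$:

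(i) $E\varphi^4\le\kappa(E\varphi^2)^2$ for every affine function $\varphi$ of $F_t$;

(ii) for all $M$ and $j\notin M$, the vector $\varepsilon=(\varepsilon_{j,t}(M))_{t\le T}$ satisfies $E(\varepsilon\varepsilon^\top\mid F_{M,1},\dots,F_{M,T})\preceq\kappa\sigma_j^2(M)I$.

Assumptions 2 and 4 of FLWZ, which are imposed on every candidate model, imply this condition. For the empty model, their residual condition gives serial independence. Their independence of factors and residuals then gives (ii). It also makes the residuals $e_j$ of $f_j$ on $f_1,\dots,f_{j-1}$ mutually independent. Their tail and eigenvalue bounds give $Ee_j^4\le E(f_j-\mu_j)^4\le C$ and $Ee_j^2\ge1/C$. Every affine function of $F_t$ is an affine function of the $e_j$, so (i) follows.

### B.3 Useful Lemmas

Lemma 1 applies to both versions of Algorithm 1.

**Lemma 1.** *Let $\eta>0$ and let $\tau$ be a stopping time no later than termination. Suppose that at every step starting before $\tau$, conditionally on the history and on a block being read, $E\psi(|t_j|)\le1/2$ for each $j\notin M$ with $q_j(M)\le\eta$. Then the model $M_\tau$ at time $\tau$ satisfies*

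$$E|M_\tau|\le2\sum_jw_j^0+\frac{2BH}{\log(1+\eta)}.$$

**Proof.** Let $D$ count the factors that had $q_j(M)>\eta$ when they entered. By (2), $D\le H/\log(1+\eta)$. Put $\Psi=|M|+2W-2BD$, where $W=\sum_{j\notin M}w_j$.

A step of type 1 changes $\Psi$ by at most $1-2w_j<0$. For a step of type 2, let $I_j=1\{q_j(M)>\eta\}$. Since $E\psi(|t_j|)\le\frac12+BI_j$, the conditional expected change satisfies

$$(1+W)\,E\Delta\Psi\le\sum_{j\notin M}w_j(1-2BI_j)+2\sum_{j\notin M}w_j\big(\tfrac12+BI_j-1\big)=0.$$

The first sum accounts for entries and the second for reading. There are at most $R+K$ steps, so optional stopping gives $E\Psi_\tau\le2\sum_jw_j^0$. The claim follows from $W\ge0$ and the bound on $D$. ∎

Lemmas 2–4 assume the conditions of Theorem 1. Then $n\to\infty$ and $n(1+H)=o(T)$. Adding risk factors one at a time in (2) gives $\min(|\mathcal T|,T)\log(1+\delta)\le H$. Since $\delta\ge2\ell/T$, it follows that $|\mathcal T|=o(T)$. All models below therefore have fewer than $T$ factors.

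**Lemma 2.** *Let $c$ be the product of the numbers $\rho$ used so far. Given the history, the rows of $Y$ are independent $\mathcal N\{c\,\alpha(M),\Sigma_\varepsilon(M)\}$. This remains true given the next action.*

**Proof.** The claim holds initially with $c=1$. Given the history, the next action is independent of $Y$. Reading a block leaves the law of the other rows unchanged.

If $j$ is added, Gaussian regression on its column gives

$$Y_{-j}=c\,\mathbf 1_m\,\alpha(M\cup\{j\})^\top+y\pi^\top+G.$$

Here $\pi$ contains the coefficients of the other population residuals on $\varepsilon_j(M)$, and we used $\alpha(M\cup\{j\})=\alpha_{-j}(M)-\pi\alpha_j(M)$. The matrix $G$ is independent of $y$ and has independent $\mathcal N\{0,\Sigma_\varepsilon(M\cup\{j\})\}$ rows. Hence $QY_{-j}=c\rho\,\mathbf 1_{m-1}\alpha(M\cup\{j\})^\top+QG$. Because $Q$ depends only on $y$ and $QQ^\top=I$, the induction is complete. ∎

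Define

$$x=\frac1{c^2\{1+\theta(M)\}},\qquad u=\frac1{4a^2}.$$

Initially $x=1$. In Lemmas 3–4 and the proofs of Theorems 1–2, $\tau$ is the first time at which $|x-1|>u$ or the algorithm has terminated. A step is *regular* if it starts before $\tau$. By Lemma 2, each block statistic has the conditional law

$$t_j=\frac{\nu+Z}{\sqrt V},\qquad\nu^2=\frac{nq_j(M)}x,\qquad V\sim\frac{\chi^2_{n-1}}{n-1},\tag{B.1}$$

with $Z$ and $V$ independent.

**Lemma 3.** *We have $E|M_\tau|=O\{|M_b|+n(1+H)\}$. With probability tending to one, all steps are regular and all $R$ blocks are read.*

**Proof.** Take $\eta=1/(8a^2n)$. At a regular step, $q_j(M)\le\eta$ implies $|\nu|\le1/(2a)$. The function $\psi$ is bounded, continuous, and nondecreasing, and $V\to1$ in probability. Using $Ee^{a|Z|}\le2e^{a^2/2}$, we obtain

$$E\psi(|t_j|)\le E\psi\{|Z|+1/(2a)\}+o(1)\le e^{1/2}/4+o(1)<1/2.$$

Lemma 1 now gives the first claim. In particular $E|M_\tau|=o(T)$.

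The value $x$ changes only when a factor $j$ enters. Let $q=q_j(M)$ and let $t$ be the one-sample $t$-statistic of its column $y$. From $(m-1)\rho^2=m-(\mathbf 1^\top y)^2/\|y\|^2$ we get $\rho^{-2}=(m-1+t^2)/m$. The new value is $x'=x\rho^{-2}/(1+q)$, so

$$x'-1=\frac{x-1}{1+q}+\zeta,\qquad\zeta=\frac{xt^2/m-q-x/m}{1+q}.$$

By Lemma 2, $xt^2/m$ is conditionally distributed as $(\sqrt q+Z\sqrt{x/m})^2/V'$, where $V'\sim\chi^2_{m-1}/(m-1)$ is independent of $Z$. We have $E(1/V')=1+2/(m-3)$ and $E(1/V'-1)^2=O(1/m)$. Expanding the square shows that, at a regular step and uniformly in $q\ge0$,

$$E\zeta=\frac{2(q+x/m)}{(m-3)(1+q)}\le\frac Cm,\qquad E\zeta^2\le\frac{C(q^2+q+1)}{m(1+q)^2}\le\frac Cm.$$

Thus each regular entry increases $(x-1)^2$ by at most $C/m\le Ca^2/T$ in conditional expectation. Summing over entries gives

$$E(x_\tau-1)^2\le Ca^2E|M_\tau|/T\to0.$$

By Markov's inequality, $|x_\tau-1|\le u$ and $|M_\tau|<K$ with probability tending to one. On this event the algorithm terminates at $\tau$, having read all $R$ blocks. ∎

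Suppose $j$ enters the model $M$ when $Y$ has $m$ rows. Let $t_j^*$ be the statistic of Algorithm 2 computed with $A=\mathcal T\setminus(M\cup\{j\})$, and put $q^*=q_j(M\cup A)$.

**Lemma 4.** *Condition on the history and on the choice to add $j$ at a regular step. Then $t_j^*=(\nu+Z)/\sqrt V$, where $\nu$ has a fixed sign. Outside an event of conditional probability at most $N^{-3}$,*

$$|V-1|\le u,\qquad(1-u)mq^*\le\nu^2\le2mq^*.$$

**Proof.** The set $A$ is fixed under the conditioning. By Lemma 2, the regression has intercept $c\,\alpha_j(M\cup A)$ and normal errors with variance $\sigma_j^2(M\cup A)$. Normal regression theory gives the stated form, with $V\sim\chi^2_{m-|A|-1}/(m-|A|-1)$ and

$$\nu^2=\frac{mc^2}{1+\widehat\vartheta}\,\{1+\theta(M\cup A)\}\,q^*.$$

Here $\widehat\vartheta$ is the sample squared Sharpe ratio of the columns $A$, computed with divisor $m$. Its population value is $\vartheta=c^2\{\theta(M\cup A)-\theta(M)\}$. Both vanish if $A$ is empty.

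Otherwise, the distribution of Hotelling's statistic (Anderson, 2003, Section 5.2) shows that $\widehat\vartheta$ has the law of $\|\sqrt{m\vartheta}\,e+G\|^2/X$. Here $e$ is a unit vector, $G\sim\mathcal N(0,I_{|A|})$, and $X\sim\chi^2_{m-|A|}$.

Fix a small $v>0$. Since $|A|=o(T)$ and $m\ge T/a^2$, chi-square tail bounds give

$$\|G\|^2\le v^2m,\qquad|X/m-1|\le v,\qquad|V-1|\le v$$

outside an event whose probability is exponentially small in $T$. That probability is below $N^{-3}$ because $\ell=o(T)$. These inequalities imply $(1+\widehat\vartheta)/(1+\vartheta)=1+O(v)$, uniformly in $\vartheta$. Finally,

$$\frac{1+\vartheta}{c^2\{1+\theta(M\cup A)\}}=1+(x-1)\frac{1+\theta(M)}{1+\theta(M\cup A)}\in[1-u,1+u].$$

Since $1/(1+u)>1-u$ and $1/(1-u)<2$, a sufficiently small $v$ gives the result. ∎

The last lemma uses the small-ball method of Koltchinskii and Mendelson (2015) and two standard facts.

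- **Coupling** (Berbee, 1979). Stationary blocks separated by lags of at least $k$ can be coupled with independent blocks having the same marginal laws. Each block differs from its copy with probability at most $\bar\beta(k)$.
- **Uniform convergence** (Vershynin, 2018, Theorem 8.3.23). Consider $k$ i.i.d. observations and a class of sets with VC dimension $d\ge1$. The expected maximal difference between empirical and true probabilities is at most $C\sqrt{d/k}$.

**Lemma 5.** *Under Assumption 4, there are $c_1\in(0,1/4)$ and $C_1\ge1$, depending only on $\kappa$ and $\bar\beta$, with the following property. For fixed $M$ and $j\notin M$ with $|M|+2\le c_1n$, the statistic on a block of length $n$ satisfies*

$$P\Big\{C_1^{-1}\sqrt{nq_j(M)}-C_1\le|t_j(M)|\le C_1\big(\sqrt{nq_j(M)}+1\big)\Big\}\ge7/8.$$

**Proof.** Let $\varphi$ range over the affine functions of $F_{M\cup\{j\},t}$. By the Paley–Zygmund inequality, each set $\{\varphi^2\ge E\varphi^2/2\}$ has probability at least $p=1/(4\kappa)$. These sets are unions of two half-spaces, so their VC dimension is $O(|M|+2)$.

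Choose $k$ with $\bar\beta(k)\le p/160$. Couple $n'=\lfloor n/k\rfloor$ observations, spaced $k$ apart, with independent copies. With probability at least $39/40$, at most $pn'/4$ of them differ from their copies. For small $c_1$, with probability at least $39/40$, every set in the class contains at least $3pn'/4$ copies. On both events,

$$\sum_t\varphi(F_t)^2\ge\frac{pn'}4E\varphi^2\quad\text{for all }\varphi.\tag{B.2}$$

Let $r$ be the residual vector from regressing $\mathbf 1_n$ on the factors in $M$. Put $h=\|r\|^2$ and $v=r/\|r\|$, with $v=0$ if $r=0$. Let $S$ be the residual sum of squares of the spanning regression. Then

$$t_j(M)=\frac{\sqrt h\,\alpha_j(M)+v^\top\varepsilon}{\sqrt{S/(n-|M|-1)}},$$

where $\varepsilon$ contains the population residuals on the block.

The population least squares problems corresponding to $h$ and $S$ have minimal values $1/\{1+\theta(M)\}$ and $\sigma_j^2(M)$. Evaluating the sample criteria at the population minimizers gives $Eh\le n/\{1+\theta(M)\}$ and $ES\le n\sigma_j^2(M)$. Assumption 4(ii) gives $E(v^\top\varepsilon)^2\le\kappa\sigma_j^2(M)$. Each of these three variables exceeds $40$ times its bound with probability at most $1/40$.

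By (B.2), $h$ and $S$ also have lower bounds of the same orders. The five exceptional events have total probability at most $1/8$. Substituting the bounds into $t_j(M)$ proves the lemma. ∎

### B.4 Proof of Theorem 1

Lemma 3 gives the size bound. We prove screening in two steps. Step I bounds the waiting time of a risk factor, and Step II evaluates that bound. Put

$$b=\sqrt{\frac{\log s}\ell}+\frac6a\le2,\qquad\gamma=\sqrt{\frac{2\ell}T},\qquad g=\frac{b(1+b)\gamma^2}2,\qquad\Lambda=\frac{(1+u)\lambda^2}2.$$

Condition (A.1) says that $\sqrt\delta\ge(1+b+1/a)\gamma$. Since $u(1+b+1/a)\le1/a$,

$$\sqrt{(1-u)\delta}\ge(1+b)\gamma.\tag{B.3}$$

**Step I.** Fix $i\in\mathcal T$. Suppose a block is read at a regular step with $i\notin M$. By (B.1), (B.3), and $n\gamma^2\ge a^2$, we have $|\nu|\ge(1+b)a$. For every real $z$,

$$\psi\{\max(z,0)\}^{-b}\le8^be^{ba^2/2}\big(e^{-baz}+e^{-2ba^2}\big).$$

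The function $\psi^{-b}$ is nonincreasing, and it is bounded and Lipschitz uniformly in $b\in[0,2]$. Replacing $V$ by one therefore costs $o(1)$. Taking $z=(1+b)a+Z$ gives

$$E\psi(|t_i|)^{-b}\le8^b\big(e^{-b(1+b)a^2/2}+e^{-3ba^2/2}\big)+o(1)\le e^{5-gn}.$$

The last inequality uses $b\le2$, $2\cdot8^2<e^5$, and $n\gamma^2\to a^2$.

Let $r$ count the blocks read. The process $(w_i/w_i^0)^{-b}e^{(gn-5)r}$, stopped at the earlier of $\tau$ and the entry of $i$, is therefore a supermartingale starting at one. Let $r_i$ be the value of $r$ at that time. Since $w_i\le B$ and $r_i\le R$,

$$Ee^{gnr_i}\le(B/w_i^0)^be^{5R}.\tag{B.4}$$

**Step II.** Define $\Pi_i=e^{b\Lambda-gnR}\,Ee^{gnr_i}$. Our parameter choices give

$$\log(1/w_i^0)+\log\min(N,T)\le\ell+\log(T/n)=\ell+o(\ell),$$

$$\Lambda\le\log\min(N,T)+\frac{3\ell}{2a^2},\qquad5R\le\frac{10\ell}{a^2},\qquad gnR\ge b(1+b)\ell-\frac{12\ell}{a^2}-O(1).$$

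By (B.4), $\log\Pi_i\le-b^2\ell+25\ell/a^2+o(\ell)$, uniformly in $i$. Since $b^2\ell\ge\log s+36\ell/a^2$,

$$\sum_{i\in\mathcal T}\Pi_i\le N^{-11/a^2+o(1)}\to0.\tag{B.5}$$

On the event in Lemma 3, $i\notin M^F$ implies $r_i=R$. Markov's inequality gives $P(r_i=R)\le\Pi_i$, so (B.5) completes the proof. ∎

### B.5 Proof of Theorem 2

We first show that the statistics $t_j^*$ classify all entrants correctly. By Lemma 3, it suffices to consider regular entries.

**Case I (Overfitting).** Suppose $j\notin\mathcal T$ enters. Then $q^*\le\delta_0$. By Lemma 4, the conditional probability that $|t_j^*|>\lambda$ is at most

$$N^{-3}+2\exp\Big\{-\tfrac12\big(\lambda\sqrt{1-u}-\sqrt{2T\delta_0}\big)^2\Big\}\le N^{-3}+\frac{N^{-1/(2a^2)+o(1)}}{\min(N,T)}.$$

Here we used $T\delta_0=o(\ell)$ and $u\lambda^2/2\le\ell/(2a^2)$. There are at most $\min(N,T)$ entries, so the probability of any such error tends to zero.

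**Case II (Underfitting).** Suppose $i\in\mathcal T$ enters when $Y$ has $m$ rows, and put $d=\gamma\sqrt m$. Outside the exceptional event of Lemma 4, (B.3) gives $|\nu|\ge(1+b)d$. The conditional probability that $|t_i^*|\le\lambda$ is thus at most $N^{-3}+P\{Z\le\sqrt{2\Lambda}-(1+b)d\}$.

Apply the Chernoff bound with parameter $bd$, and use $d\sqrt{2\Lambda}\le d^2/2+\Lambda$. This gives

$$P\{Z\le\sqrt{2\Lambda}-(1+b)d\}\le\exp\Big\{bd\sqrt{2\Lambda}-b(1+b)d^2+\frac{b^2d^2}2\Big\}\le e^{b\Lambda-gm}.$$

At this entry, $m\ge T-K-nr_i\ge n(R-r_i)$. The unconditional probability of the error is therefore at most $N^{-3}+\Pi_i$. By (B.5), the sum over $i\in\mathcal T$ tends to zero.

Combining the two cases with Theorem 1, the following event has probability tending to one: $\mathcal T\subset M^F$, and for each $j\in M^F$ we have $|t_j^*|>\lambda$ exactly when $j\in\mathcal T$.

On this event we argue by induction along Algorithm 2. Suppose it reaches a factor $j$ that entered the model $M$, and all its earlier decisions were correct. Then $A$ consists of the risk factors that entered after $j$, so $A=\mathcal T\setminus(M\cup\{j\})$. The statistic it computes is $t_j^*$, and this decision is also correct. Hence $M^{F+B}=\mathcal T$. ∎

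### B.6 Proof of Theorem 3

**Part (i).** Put $k=\lceil s/\ell^2\rceil$. Since $\delta\le8\ell/T$ and $s\le T$, we have $k\delta\to0$. Let $\delta'=\delta/(1-k\delta)$. Draw $\mathcal T$ uniformly among sets of size $k$, and take $\Sigma=I$ and $\mu_i=\sqrt{\delta'}\,1\{i\in\mathcal T\}$. Then $q_i(M)\ge\delta'/(1+k\delta')=\delta$ for $i\in\mathcal T\setminus M$. Also $\delta_0=0$ and $H\to0$, so the assumptions hold.

The posterior probability of a set increases with the sum of its sample means. The rule with the highest average success probability therefore selects the $k$ largest means. It succeeds exactly when

$$\sqrt{T\delta'}+\min_{i\le k}Z_i>\max_{k<j\le N}Z_j$$

for independent standard normal variables $Z_i$.

The maximum of $m$ such variables is $\sqrt{2\log m}+O_p(1)$, uniformly in $m\ge1$. Moreover $\sqrt{2\log k}\ge\sqrt{2\log s}-2\sqrt{\log\ell}$ and $N-k\ge N/2$. The left side is thus at most $\{1-\epsilon+o_p(1)\}\sqrt{2\ell}$, while the right side equals $\{1+o_p(1)\}\sqrt{2\ell}$. Every rule therefore has vanishing average success probability, which proves (i).

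**Part (ii).** Let $\Sigma=I$. Take $\mu=(1,1,0,\dots,0)$ under $P_0$ and $\mu=(1,1,\sqrt{3\delta},0,\dots,0)$ under $P_1$. The assumptions hold with $\mathcal T=\{1,2\}$ and $\mathcal T=\{1,2,3\}$, respectively.

Sample means and covariances converge uniformly because $\ell=o(T)$. With probability tending to one, the forward stage of FLWZ therefore adds factor 2 first, and the best pair within $\{1,2,3\}$ is $\{1,2\}$. Let $\mathcal E$ be the event that the HDA statistic of $\{1,2\}$ exceeds both the forward and the backward threshold. Apart from events of vanishing probability, success requires $\mathcal E^c$ under $P_0$ and $\mathcal E$ under $P_1$. It suffices to show that $P_1(\mathcal E)-P_0(\mathcal E)\to0$.

Given the first two factors and the least squares residuals, the HDA statistic is an increasing affine function of $J=\sum_{j\ge3}t_j^2$, the sum of squared intercept $t$-statistics. Couple the two laws by adding $\sqrt{3\delta}$ to factor 3. This leaves the conditioning variables unchanged and changes $J$ by $O_p(1+T\delta)=o_p(\sqrt N)$.

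Under $P_0$, conditionally, $J=\sum_jZ_j^2/V_j$ with independent standard normal $Z_j$. The residual variances $V_j$ all lie in $[1/2,2]$ with probability tending to one. By the Berry–Esseen theorem, any interval of length $o(\sqrt N)$ then contains $J$ with conditional probability $o(1)$, uniformly in its location. The coupling therefore changes the occurrence of $\mathcal E$ with probability $o(1)$. ∎

### B.7 Proof of Theorem 4

By coupling, we may treat the $2R$ retained blocks as independent, at a cost of $2R\bar\beta(n)=o(1)$ in probability. Lemma 5 then applies conditionally on the history.

Put $c_0=1/(4C_1^2)$ and $\eta=c_0z^2/n\le1$. Since $z\to\infty$ and $n\delta\ge4C_1^2z^2$, for $|M|+2\le c_1n$ we have

$$P\{|t_j(M)|>z\}\le\tfrac18\ \text{ if }q_j(M)\le\eta,\qquad P\{|t_j(M)|>z\}\ge\tfrac78\ \text{ if }q_j(M)\ge\delta.\tag{B.6}$$

**Step I.** Let $\tau$ be the first time at which $|M|+2>c_1n$ or the algorithm has terminated. By (B.6), the expected multiplier is at most $\frac78\cdot\frac14+\frac18\cdot2<\frac12$ when $q_j(M)\le\eta$. Lemma 1 gives

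$$E|M_\tau|\le2(1+|M_b|)+8H/\eta=o(n).$$

Thus, with probability tending to one, $M^F=M_\tau$, $|M^F|+2\le c_1n$, and all $R$ forward blocks are read. This proves the size bound.

Suppose this event holds and $i\in\mathcal T$ never enters. If its statistic exceeds $z$ on $S_i$ blocks, its final weight is $N^{-1}2^{3S_i-2R}\le2$. This forces $S_i\le3R/4$. Before $\tau$ and before the entry of $i$, each exceedance has conditional probability at least $7/8$. Count any later blocks as exceedances. The Azuma–Hoeffding inequality then bounds the probability of missing $i$ on this event by $e^{-R/32}\le N^{-2}$. Hence $P(\mathcal T\subset M^F)\to1$.

**Step II.** Condition on a model $M^F\supset\mathcal T$ with $|M^F|+2\le c_1n$. For $j\in M^F$, the value $q_j(M^F\setminus\{j\})$ is at least $\delta$ if $j\in\mathcal T$. Otherwise it is at most $\delta_0=o(1/n)$, which is below $\eta$.

By (B.6), each of the remaining $R$ independent blocks classifies $j$ correctly with probability at least $7/8$. Hoeffding's inequality bounds the probability of a wrong decision by $\exp\{-2R(3/8)^2\}\le N^{-2}$. A union bound over $j\in M^F$ gives $P(M^{F+B}=\mathcal T)\to1$. ∎
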